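\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}

\begin{document}
\title{On the Pole of the Optimal Gain in Irregular Linear Quadratic Control:
Undecidability in the Stochastic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal feedback gain of an irregular linear quadratic (LQ) problem may be
unbounded at the terminal time $T$. Zhang and Xu gave sufficient rank and range
conditions for a closed-loop solution with the singularity $1/(t-T)$. We ask
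whether such conditions can be made exact. The problems considered have constant
coefficients, one Brownian motion and only a positive semi-definite terminal
cost, and feedback means $u=K(t)x$ with deterministic $K$. Without noise, one
rank equality decides whether there is an optimal gain equal to $L/(t-T)$ plus a
bounded term. With noise, no algorithm decides this. For each recursively
enumerable set $S$ of integers and each integer $\kappa\geq1$, we construct an
irregular problem, with a singular terminal weight, whose data are integers
except for one entry $\rho$. It is closed-loop solvable for every real $\rho$,
with an explicit value function and an explicit optimal gain of order
$(T-t)^{-2\kappa-7}$. If $\rho\in S$, a simple pole suffices. If $\rho\notin S$,
no optimal gain is $O((T-t)^{-\kappa})$. It follows that the least order of the
pole cannot be computed within any constant factor, and that the bounded part of
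a gain with a simple pole has no computable bound.
\end{abstract}

\begin{IEEEkeywords}
Irregular LQ control; Closed-loop solvability; Singular feedback gain;
Multiplicative noise; Hilbert's tenth problem.
\end{IEEEkeywords}

\section{Introduction}

Let the state $x\in\RR^n$ and the input $u\in\RR^m$ satisfy
\begin{equation}
dx=(Ax+Bu)\,dt+(\bar Ax+\bar Bu)\,dw,\qquad x(t_0)=x_0,\label{sys}
\end{equation}
where the matrices are constant and $w$ is a scalar Brownian motion. The cost is
\begin{equation}
J(t_0,x_0;u)=E\,x'(T)Hx(T),\qquad H\geq0.\label{cost}
\end{equation}
The set $\mathcal U[t_0,T]$ of admissible controls consists of the progressively
measurable processes with $E\int_{t_0}^T|u|^2dt<\infty$.

\medskip
\textbf{Problem (LQ):} Given $(t_0,x_0)$, minimize \eqref{cost} over
$\mathcal U[t_0,T]$ subject to \eqref{sys}.
\medskip

With $\Upsilon_0=\bar B'P\bar B$ and $\Gamma_0=B'P+\bar B'P\bar A$, the Riccati
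equation of the problem is
\begin{equation}
0=\dot P+A'P+PA+\bar A'P\bar A-\Gamma_0'\Upsilon_0^{\dag}\Gamma_0,
\qquad P(T)=H.\label{ric}
\end{equation}
Following Zhang and Xu \cite{zx}, we call a solution \emph{irregular} if
$\Range\Gamma_0\not\subseteq\Range\Upsilon_0$. An optimal feedback may still exist
in this case, provided that its gain is allowed to blow up.

Example \cite{sly,zx}: For $dx=(u_1+u_2)dt+(u_1-u_2)dw$ and $J=Ex(1)^2$, the
solution $P=1$ is irregular, and the feedback $u_1=u_2=x/(2(t-1))$ is optimal.

Section V of \cite{zx} extends this design. Under a rank condition and a range
condition on a reduced system, the gain is chosen so that the closed loop is
$\dot x=x/(t-T)$. These conditions are only sufficient. The order of the pole
determines how strongly errors in the measured state are amplified near $T$, so
one would like an exact test for a simple pole. The closest results known to us
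are the following.
\begin{itemize}
\item \emph{Existence of a feedback.} Sun, Li and Yong \cite{sly} characterized
closed-loop solvability with a square integrable gain. Wang, Sun and Yong
\cite{wsy} showed that open-loop solvability at all initial pairs yields an
optimal feedback whose gain may be singular at $T$. A change of terminal weight
is used in \cite{zx2} to characterize deterministic irregular problems and to
give a sufficient condition for stochastic ones. For random coefficients,
degenerate value equations are treated in \cite{zym} and linear terminal
constraints in \cite{akpp}. L\"u and Wang \cite{lw} recently decided null
controllability of \eqref{sys} by a finite rank test, and realized it by a gain of
polynomial growth. These works do not determine the least order of an optimal gain
for Problem (LQ).
\item \emph{Hardness of feedback design.} Stabilization by a constant state
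feedback with prescribed entrywise bounds is NP-hard \cite{bt}, and so is static
output feedback stabilization \cite{lof}. Rational stabilizing output gains may
need superpolynomially many bits \cite{liu}. These questions involve finitely many
real unknowns, and they are decidable by quantifier elimination.
\item \emph{Undecidability in analysis.} Richardson \cite{rich} transferred
Diophantine undecidability to real analysis by using the sine function to force
variables to be integers. Adler \cite{adler} and Denef and Lipshitz \cite{dl}
obtained undecidable problems for algebraic differential equations. We borrow from
this line of work the idea that a frequency can be forced to be an integer.
\end{itemize}

This paper shows how far the closed-loop result of \cite{zx} can be improved.
First, without noise there is an exact rank test for a simple pole
(Theorem~\ref{thdet}). Second, with noise there is no such test. Along a line in
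the space of coefficients, the problems that admit a simple pole can form any
recursively enumerable set of integers, while all other problems on the line need
a pole of order at least $\kappa$, with $\kappa$ prescribed in advance
(Theorem~\ref{thmain}). The full state is measured, no pattern or numerical bound
is imposed on the gain, and every problem on the line is solved explicitly. Third,
we identify the cause: certain entries of any optimal gain of low order must nearly
solve a given Diophantine system (Theorem~\ref{thrigid}).

Section II gives definitions and two lemmas. Section III treats the case without
noise. Section IV states the main theorem and builds the system, and Section V
analyses its optimal gains. Examples and conclusions follow in Sections VI and VII.

Notation: $M'$ and $M^\dag$ are the transpose and the Moore--Penrose inverse,
$|\cdot|$ is the Euclidean or the operator norm, and $\ii^2=-1$. We write
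$\tau=\tau(t)=T-t$ and $s=-\log\tau$. The \emph{logarithmic measure} of a set of
times is the integral of $dt/\tau$ over it. The complement of a set of finite
logarithmic measure accumulates at $T$. For $k\geq0$, $W_k$ is the space of real or
complex progressively measurable processes $\sigma$ with
\[
\|\sigma\|_k^2=E\int_{t_0}^T\tau^{-k}|\sigma|^2dt<\infty .
\]
These spaces decrease with $k$, and $\sigma\in W_{k+2}$ if and only if
$\sigma/\tau\in W_k$.

\section{Definitions and Preliminaries}

\begin{definition}\label{defgain}
A measurable function $K:[t_0,T)\to\RR^{m\times n}$ is an \emph{optimal gain at}
$(t_0,x_0)$ if some optimal control $u\in\mathcal U[t_0,T]$ and its state $x$
satisfy $u(t)=K(t)x(t)$ almost surely, for almost every $t$. It is an
\emph{optimal gain on} $[t_0,T]$ if this holds for every $x_0$.
\end{definition}

This is the notion of closed-loop solvability used in \cite{zx}. The control $Kx$
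must have finite energy, but $K$ need not be square integrable.

\begin{definition}
A gain has \emph{order at most} $\kappa$ if $\tau^\kappa K$ is bounded. It is
\emph{simple} if
\[
K(t)=\frac{L}{t-T}+K_0(t)
\]
with $L$ constant and $K_0$ bounded. The \emph{least order} of a problem is the
infimum of the numbers $\kappa\geq1$ for which there is an optimal gain on $[0,T]$
of order at most $\kappa$.
\end{definition}

A set is recursively enumerable if some algorithm lists its elements. There are
such sets for which membership is undecidable. The
Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat} states that every
recursively enumerable $S\subseteq\ZZ$ is the set of first coordinates of the
integer zeros of a polynomial with integer coefficients. We use it in the
following standard quadratic form.

\begin{lemma}\label{lemdio}
For every recursively enumerable $S\subseteq\ZZ$ there is a finite system of
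equations in $\alpha=(\alpha_1,\dots,\alpha_\nu)$, each of the form
\begin{equation}
\phi(\alpha)=\alpha_j\,\tilde\phi(\alpha)\label{dio}
\end{equation}
with $\phi,\tilde\phi$ affine with integer coefficients, whose solution set
$\mathcal Z\subseteq\ZZ^\nu$ satisfies $S=\{\alpha_1:\alpha\in\mathcal Z\}$.
\end{lemma}
\emph{Proof.} Introduce a new unknown for each constant, sum and product that
occurs in evaluating the polynomial, and require the final result to be zero.
Products have the form \eqref{dio}. So do the other equations, with
$\tilde\phi=1$. \hfill$\blacksquare$

Our systems are assembled from the scalar equation
\begin{equation}
d\xi=-\frac{\mu}{\tau}\,\xi\,dt+\sigma\,dw\quad\text{on }[t_0,T),\label{cell}
\end{equation}
where $\mu$ is a complex number called the \emph{rate}, $\xi(t_0)$ is
deterministic, and $E\int_{t_0}^t|\sigma|^2dr<\infty$ for $t<T$. It is equivalent
to $d(\tau^{-\mu}\xi)=\tau^{-\mu}\sigma\,dw$. Hence, for complex $\lambda$, the
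process $\tau^\lambda\xi$ solves the same equation with rate $\mu+\lambda$ and
noise input $\tau^\lambda\sigma$.

\begin{lemma}\label{lemcell}
Let $\xi$ solve \eqref{cell} and let $0\leq k<2\re\mu$. Then $\xi\in W_{k+1}$ if and
only if $\sigma\in W_k$. If $\xi(t_0)=0$, then
$E|\xi(t)|^2\leq\tau(t)^k\|\sigma\|_k^2$.
\end{lemma}
\emph{Proof.} By the It\^o isometry,
\[
E|\xi(t)|^2=\Big(\frac{\tau(t)}{\tau(t_0)}\Big)^{2\re\mu}|\xi(t_0)|^2
+\int_{t_0}^t\Big(\frac{\tau(t)}{\tau(r)}\Big)^{2\re\mu}E|\sigma(r)|^2dr .
\]
The second assertion follows because $\tau(t)\leq\tau(r)$. Tonelli's theorem gives
$(2\re\mu-k)\|\xi\|_{k+1}^2=\tau(t_0)^{-k}|\xi(t_0)|^2+\|\sigma\|_k^2$, which is
the first. \hfill$\blacksquare$

A weighted condition of the same kind, with $k=1$, is known to govern the
reachability of a random terminal target \cite{bsv}.

\section{Optimal Gain without Noise}

We begin with the case in which the question has an elementary answer. Let
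$\mathcal R=[B,AB,\dots,A^{n-1}B]$.

\begin{theorem}\label{thdet}
If $\bar A=0$ and $\bar B=0$, then Problem (LQ) has a simple optimal gain on
$[t_0,T]$ if and only if
\begin{equation}
\rank(HB)=\rank(H\mathcal R).\label{ranktest}
\end{equation}
\end{theorem}
\emph{Proof.} Put $M=\mathcal R'H$. The terminal state always lies in
$e^{A(T-t_0)}x_0+\Range\mathcal R$, and every point of this affine space is
reachable. So a control is optimal exactly when $Mx(T)=0$ almost surely. Since
$MBv=0$ implies $B'HBv=0$, we have $\ker MB=\ker HB$. Thus \eqref{ranktest} is
equivalent to $\Range MB=\Range M$.

``Sufficiency'' Take $K=-(MB)^\dag M(\tau^{-1}I+A)$. Then
$\frac{d}{dt}Mx=-Mx/\tau$, so $Mx/\tau$ is constant. The control is therefore a
constant vector minus $(MB)^\dag MAx$. It is bounded, and $Mx(T)=0$.

``Necessity'' Let $K=-L/\tau+K_0$ be a simple optimal gain. Every closed-loop
solution is bounded and satisfies $Mx(T)=0$. Choose $\lambda\in(0,1)$ such that
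$D=-BL-\lambda I$ has no eigenvalue on the imaginary axis. Fix $t_1\in[t_0,T)$, put
$s_1=s(t_1)$, and let $X=e^{-\lambda(s-s_1)}x$. Then
\[
\frac{dX}{ds}=DX+e^{-s}(A+BK_0)X,\qquad s\geq s_1 .
\]
As $X$ is bounded, we may integrate its stable component forward from $s_1$ and its
unstable component backward from infinity. This gives
$\sup|X|\leq C|X(s_1)|+Ce^{-s_1}\sup|X|$, with $C$ independent of $s_1$ and of the
solution. For $t_1$ close to $T$ it follows that
\[
|x(t)|\leq2C\big(\tau(t_1)/\tau(t)\big)^\lambda|x(t_1)|,\qquad t_1\leq t<T .
\]
Suppose that $v'MB=0$. Then $v'Mx(t_1)=-\int_{t_1}^Tv'MAx\,dt$, which is
$O(\tau(t_1))|x(t_1)|$. The vector $x(t_1)$ is arbitrary, because the transition
matrix is invertible. Letting $t_1\to T$ gives $v'M=0$. Hence
$\Range MB=\Range M$. \hfill$\blacksquare$

\section{A Family of Irregular LQ Problems}

From now on $T=1$. The main result is the following.

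\begin{theorem}\label{thmain}
Let $S\subseteq\ZZ$ be recursively enumerable and let $\kappa\geq1$ be an integer.
There are integer matrices $A,B,\bar A_0,\bar B$, a matrix $\bar A_1$ whose only
nonzero entry is $1$, and a diagonal matrix $H$ with entries in $\{0,1\}$, such that
Problem (LQ) with $\bar A=\bar A_0+\rho\bar A_1$ has the following properties for
every $t_0\in[0,1)$.
\begin{enumerate}
\item For every real $\rho$, equation \eqref{ric} has a polynomial solution on
$[0,1)$ that is irregular at every time. There is an optimal gain on $[t_0,1]$ that
is a polynomial in $1/\tau$ of degree $2\kappa+7$. Neither this gain nor the value
function depends on $\rho$.
\item If $\rho\in S$, there is a simple optimal gain on $[t_0,1]$.
\item If $\rho\in\RR\setminus S$, no optimal gain on $[t_0,1]$ has order at most
$\kappa$. More precisely, for every such optimal gain $K$ and every $C_0>0$, the set
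$\{t:|K(t)|\leq C_0\tau^{-\kappa}\}$ has finite logarithmic measure.
\end{enumerate}
\end{theorem}

This section constructs the matrices, and Section V proves the three assertions.
Fix a system \eqref{dio} for $S$. Let $\Lambda$ be $4\nu+1$ plus the number of its
equations, and set
\[
\beta=\kappa+4,\qquad N=2\beta,\qquad\gamma=2N+\Lambda .
\]
A \emph{signal} is a linear combination of state and input coordinates with
constant coefficients. A complex state or input stands for two real ones. We use
three building blocks.

\emph{Divider.} Given a real signal $\ell$, add an input $\ell^\sharp$ and two
states
\[
da=\ell^\sharp dw,\qquad db=a\,dt-\ell\,dw ,
\]
and add $b(1)^2$ to the terminal cost. Then
\begin{equation}
d(b+\tau a)=(\tau\ell^\sharp-\ell)\,dw .\label{div}
\end{equation}
The cost therefore penalizes any departure from $\ell^\sharp=\ell/\tau$. We call
this equality the \emph{tie} of the divider. For complex $\ell$, use one divider for
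the real part and one for the imaginary part.

\emph{Cell.} Given a signal $\sigma$ and a rate $\mu$, the notation
$\xi=\cC_\mu[\sigma]$ means that we add a state $\xi$, a divider for $\xi$, and the
equation $d\xi=-\mu\xi^\sharp dt+\sigma\,dw$. The state is real if $\mu$ and $\sigma$
are real. When its tie holds, a cell solves \eqref{cell}. Every rate below has
integer real and imaginary parts and real part at least $2N$, so
Lemma~\ref{lemcell} applies for all $k\leq3N$.

\emph{Gauge.} A gauge of length $k\leq3N$ on a signal $\sigma$ consists of the cells
$\zeta_1=\cC_\gamma[\sigma]$ and $\zeta_i=\cC_\gamma[\zeta_{i-1}^\sharp]$,
$2\leq i\leq k$. When the ties hold, Lemma~\ref{lemcell} shows that $\sigma\in W_k$
if and only if $\zeta_i^\sharp\in W_{k-i}$. Hence
\begin{equation}
\zeta_1^\sharp,\dots,\zeta_k^\sharp\text{ all have finite energy}
\iff\sigma\in W_k .\label{gauge}
\end{equation}

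Inputs that do not belong to a divider are called \emph{free}. The state equations
are arranged in three layers. These are parts of the system, unrelated to the
optimization layers of \cite{zx}.

\subsection{The First Layer}

Take a real state $v_0$, with a divider and the equation
$dv_0=-\beta v_0^\sharp dt$. For $1\leq j\leq\nu$, take real free inputs
$v_j,g_j,\tilde g_j$, a complex free input $c_j$, and a complex state $z_j$ with
\[
dz_j=c_j\,dt .
\]
Add $|z_j(1)|^2$ to the cost. Add a divider for $z_j$ and write $h_j=z_j^\sharp$. Put
a gauge of length $N$ on each of the \emph{data signals}
$v_j,g_j,\tilde g_j,c_j,h_j$, $1\leq j\leq\nu$.

For an affine form $\phi$, let $\phi[v]$ be the signal obtained by replacing $1$ by
$v_0$ and each $\alpha_i$ by $v_i$. Form the following triples $(p,q,j)$, where $p$
and $q$ are signals and $j\in\{0,\dots,\nu\}$:
\begin{align}
&(v_j,\ v_0,\ j)&&1\leq j\leq\nu,\label{R1}\\
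&(\phi[v],\ \tilde\phi[v],\ j)&&\text{for each equation \eqref{dio}},\label{R2}\\
&(\rho v_0,\ v_0,\ 1),\label{R3}\\
&\big(\re(c_j+(\beta+1)h_j),\ \re(2\ii h_j),\ j\big)
\ \text{ and the same with }\im&&1\leq j\leq\nu,\label{R4}\\
&\big(\tilde g_j+\ii(v_0-\re h_j),\ g_j,\ 0\big)&&1\leq j\leq\nu.\label{R5}
\end{align}
Number them $(p_l,q_l,j(l))$, $1\leq l\leq\Lambda$. Every $q_l$ is real, and $p_l$ is
real unless $j(l)=0$. Put $\omega_0=1$ and $\omega_j=0$ for $j\geq1$. The next two
layers will force a gain of low order to make $\tau^{\ii\omega_j}p_l$ nearly equal,
in the mean, to $f_jq_l$, with one number $f_j$ for all the triples with $j(l)=j$.

\subsection{The Second Layer}

For each $l$, put $\gamma_l=\gamma-l$ and $j=j(l)$, and add two chains of cells:
\begin{align*}
\xi_{l,1}&=\cC_{\gamma_l}[q_l],&
\xi_{l,k}&=\cC_{\gamma_l}[\xi_{l,k-1}^\sharp],\\
\eta_{l,1}&=\cC_{\gamma_l-\ii\omega_j}[p_l],&
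\eta_{l,k}&=\cC_{\gamma_l+k-1-\ii\omega_j}[\eta_{l,k-1}],\qquad2\leq k\leq N-1 .
\end{align*}
For $0\leq j\leq\nu$, collect the chains in the cells
\[
y_j=\cC_\gamma\Big[\sum_{j(l)=j}\xi_{l,N-1}^\sharp\Big],\qquad
Y_j=\cC_{\gamma+N-1-\ii\omega_j}\Big[\sum_{j(l)=j}\eta_{l,N-1}\Big].
\]

\begin{remark}\label{remshift}
Suppose that the ties hold. By the observation following \eqref{cell}, the processes
\[
\tilde\eta_{l,k}=\tau^{1-k+\ii\omega_{j(l)}}\eta_{l,k},\qquad
\tilde Y_j=\tau^{1-N+\ii\omega_j}Y_j
\]
satisfy the same equations as $\xi_{l,k}$ and $y_j$, with each $q_l$ replaced by
$\tau^{\ii\omega_{j(l)}}p_l$.
\end{remark}

\subsection{The Third Layer}

For $0\leq j\leq\nu$, take a free input $\chi_{j,0}$, complex for $j=0$ and real
otherwise. Add dividers $\chi_{j,k}=\chi_{j,k-1}^\sharp$ for $1\leq k\leq N-1$, and
write $u_j=\chi_{j,N-1}$. Put a gauge of length $3N$ on
\[
\epsilon_j=\chi_{j,0}-Y_j .
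\]
When the ties hold,
\begin{equation}
\tau^{\ii\omega_j}u_j=\tilde Y_j+\tau^{1-N+\ii\omega_j}\epsilon_j .\label{top}
\end{equation}
The gauge makes $\epsilon_j$ very small, so the input $u_j$ has to reproduce
$\tilde Y_j$ up to a known phase. Reading it from $Y_j$ takes a gain of size
$\tau^{1-N}$. We shall see that a gain of low order has to read it from $y_j$.

This completes the system. All its coefficients are integers, except for the single
entry $\rho$ of $\bar A$ that comes from \eqref{R3}. By \eqref{div}, every admissible
control has the cost
\begin{equation}
J=\sum\big(b(t_0)+\tau(t_0)a(t_0)\big)^2
+\sum E\int_{t_0}^1(\tau\ell^\sharp-\ell)^2dt+\sum_{j=1}^\nu E|z_j(1)|^2,
\label{square}
\end{equation}
where the first two sums run over the real dividers.

\begin{lemma}\label{lemadm}
Suppose that the state equations and the ties hold on $[t_0,1)$, that the data
signals lie in $W_N$, and that $\epsilon_j\in W_{3N}$ for all $j$. Then the control is
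admissible and optimal, and its cost is the first sum in \eqref{square}. Moreover,
$p_l,q_l,\eta_{l,k}\in W_N$.
\end{lemma}
\emph{Proof.} The state $v_0$ is a constant multiple of $\tau^\beta$, so it lies in
$W_N$. Hence $p_l,q_l\in W_N$. Lemma~\ref{lemcell} gives in turn
\[
\xi_{l,k}^\sharp\in W_{N-k},\qquad y_j^\sharp\in W_0,\qquad
\eta_{l,k}\in W_{N+k},\qquad Y_j\in W_{2N}.
\]
Therefore $v_0^\sharp$, $\eta_{l,k}^\sharp$, $Y_j^\sharp$ and
$\chi_{j,k}=\tau^{-k}(Y_j+\epsilon_j)$ lie in $W_0$. The inputs of the gauges lie in
$W_0$ by \eqref{gauge}. So the control is admissible, and the state extends to $t=1$
continuously in mean square. Since $z_j/\tau\in W_0$, we get $z_j(1)=0$. The last two
sums in \eqref{square} vanish. \hfill$\blacksquare$

\section{Closed-Loop Solutions}

\subsection{Construction of Optimal Gains}

To define a feedback it is enough to prescribe the free inputs, since the ties then
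determine the others. The gains below are continuous on $[t_0,1)$, so the closed loop
has a unique solution there.

\emph{Proof of Theorem~\ref{thmain}, 1).} Set
\[
v_j=g_j=\tilde g_j=0,\quad c_j=-\gamma z_j/\tau\quad(1\leq j\leq\nu),\qquad
\chi_{j,0}=Y_j\quad(0\leq j\leq\nu).
\]
For every initial state, $c_j$ and $h_j$ are deterministic and $O(\tau^{\gamma-1})$,
and $\epsilon_j=0$. By Lemma~\ref{lemadm} this feedback is optimal, and the value
function is the first sum in \eqref{square}. The gain is a polynomial in $1/\tau$ of
degree $N-1=2\kappa+7$. Neither involves $\rho$.

Define $P$ by $x'P(t)x=\sum(b+\tau a)^2+\sum_j|z_j|^2$, so that $P(1)=H$. By
\eqref{div}, the It\^o drift of $x'Px$ is
\[
\sum(\tau\ell^\sharp-\ell)^2+2\sum_j\re(\overline{z_j}\,c_j)=|Fu+Gx|^2+2u'G_1x ,
\]
where $F$ and $G$ have one row for each real divider. The columns of $F$ that belong
to the divider inputs form a triangular matrix with diagonal entries $\tau$. Thus $F$
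has full row rank for $t<1$. No divider is applied to a signal containing $c_j$, so
$FG_1=0$. Also $G_1\neq0$. Comparing coefficients gives
\[
\dot P+A'P+PA+\bar A'P\bar A=G'G,\qquad\Upsilon_0=F'F,\qquad\Gamma_0=F'G+G_1 .
\]
Hence $\Gamma_0'\Upsilon_0^\dag\Gamma_0=G'F(F'F)^\dag F'G=G'G$ for $t<1$, which is
\eqref{ric}. The solution is irregular because
$(I-\Upsilon_0\Upsilon_0^\dag)\Gamma_0=G_1$. \hfill$\blacksquare$

\begin{remark}
Deleting $\sum_j|z_j|^2$ from $x'Px$ deletes $G_1$. So a single change of terminal
weight, of the kind used in \cite{zx,zx2}, restores the range condition on $[0,1)$.
The accompanying terminal constraint is $z_1(1)=\dots=z_\nu(1)=0$.
\end{remark}

\emph{Proof of Theorem~\ref{thmain}, 2).} Choose $\alpha\in\mathcal Z$ with
$\alpha_1=\rho$, and put $\alpha_0=1$. For $1\leq j\leq\nu$ let
$h_j^*=e^{2\ii\alpha_js}v_0$, and set
\[
v_j=\alpha_jv_0,\qquad g_j=\frac{2\sin^2(\alpha_js)}{\sin s}\,v_0,\qquad
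\tilde g_j=g_j\cos s,\qquad
c_j=(2\ii\alpha_j-\beta-1)h_j^*-\gamma\Big(\frac{z_j}{\tau}-h_j^*\Big).
\]
For $0\leq j\leq\nu$ set $\chi_{j,0}=\alpha_j\tau^{N-1-\ii\omega_j}y_j$. Because
$\alpha_j$ is an integer, the quotient in $g_j$ is a trigonometric polynomial in $s$.
Every $\chi_{j,k}$ is a bounded multiple of $y_j$. The only unbounded terms of the
gain are $-\gamma z_j/\tau$ and the ties $\ell^\sharp=\ell/\tau$ in which $\ell$ is a
state. So the gain is simple.

Take any initial state. Since $\tau h_j^*$ is a constant multiple of
$\tau^{\beta+1-2\ii\alpha_j}$, we have
\[
\frac{d}{dt}(z_j-\tau h_j^*)=-\frac\gamma\tau(z_j-\tau h_j^*).
\]
Thus $h_j=h_j^*+O(\tau^{\gamma-1})$ and
$c_j+(\beta+1)h_j=2\ii\alpha_jh_j+O(\tau^{\gamma-1})$. The data signals are
deterministic and $O(\tau^\beta)$, so they lie in $W_N$. Consider the defects
\[
\Delta_l=\tau^{\ii\omega_j}p_l-\alpha_jq_l,\qquad j=j(l).
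\]
They vanish for \eqref{R1}--\eqref{R3}, and they are $O(\tau^{\gamma-1})$ for
\eqref{R4}. They are also $O(\tau^{\gamma-1})$ for \eqref{R5}, because
$v_0-\re h_j^*=g_j\sin s$ and $\tau^{\ii}=e^{-\ii s}$. Hence $\Delta_l\in W_{2N}$.

By Remark~\ref{remshift} and linearity, $\tilde Y_j-\alpha_jy_j$ is obtained from the
$\Delta_l$ by the equations that produce $y_j$ from the $q_l$. Applying
Lemma~\ref{lemcell} $N$ times gives $(\tilde Y_j-\alpha_jy_j)/\tau\in W_N$. Therefore
\[
\epsilon_j=-\tau^{N-\ii\omega_j}\,(\tilde Y_j-\alpha_jy_j)/\tau\in W_{3N},
\]
and Lemma~\ref{lemadm} shows that the feedback is optimal. \hfill$\blacksquare$

\subsection{The Lower Bound}

Let $x^*$ be the initial state with $v_0(t_0)=\tau(t_0)^\beta$ and all other
coordinates zero. For a gain $K$, let $k_j(t)$ be the coefficient of $y_j$ in the
component $u_j$ of $K(t)x$. It is an entry of $K(t)$ for $j\geq1$, and a complex
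number for $j=0$.

\begin{theorem}\label{thrigid}
Let $\rho\in\RR$, let $K$ be an optimal gain at $(t_0,x^*)$, and let $C_0>0$. There
are a constant $C$ and a set $\mathcal N$ of finite logarithmic measure with the
following property. If $t\notin\mathcal N$ and $|K(t)|\leq C_0\tau(t)^{-\kappa}$,
then there is $\alpha\in\mathcal Z$ with $\alpha_1=\rho$ such that
\[
|k_j(t)-\alpha_j|\leq C\tau(t)^{5/8},\qquad|k_j(t)|\leq C\tau(t)^{-1/2},
\qquad1\leq j\leq\nu .
\]
\end{theorem}

\emph{Proof.} Let $(x,u)$ be the optimal pair of Definition~\ref{defgain}. By
\eqref{square} and the value found above, all ties hold almost everywhere and
$z_j(1)=0$. By \eqref{gauge}, the data signals lie in $W_N$ and
$\epsilon_j\in W_{3N}$. So Lemma~\ref{lemadm} applies. Moreover $v_0=\tau^\beta$, and
$b=-\tau a$ in every divider by \eqref{div}.

Call $t$ \emph{good} if the ties and the equality $u(t)=K(t)x(t)$ hold almost surely
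at $t$, and if $\theta=\tau(t)$ satisfies
\begin{equation}
\theta\leq e^{-10N}\tau(t_0),\qquad
E|\epsilon_j(t)|^2\leq\theta^{3N-1}\quad(0\leq j\leq\nu).\label{good}
\end{equation}
The other times have logarithmic measure at most $10N+\sum_j\|\epsilon_j\|_{3N}^2$.
Fix a good $t$ with $|K(t)|\leq C_0\theta^{-\kappa}$, and put
$f_j=\theta^{\ii\omega_j}k_j(t)$. The constants $C$ below may depend on the problem,
on $(x,u)$ and on $C_0$. They do not depend on $t$ or on the function $\psi_1$ of
Step 1.

\emph{Step 1: a test variable.} We test the feedback law against a multiple Wiener
integral \cite{ito} that responds to one chain only. Fix $l$. Let $\Sigma$ consist of
$0,-1,\dots,-\Lambda$, the rates of all cells, and their conjugates. Distinct powers
are linearly independent, so there is $\Psi\in L^2(1,e^{10})$ with
\begin{equation}
\int_1^{e^{10}}\Psi(r)\,r^{\lambda-1}dr=
\begin{cases}1,&\lambda=-l,\\0,&\lambda\in\Sigma\setminus\{-l\}.\end{cases}
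\label{moment}
\end{equation}
These conditions are invariant under conjugation, so we may take $\Psi$ real. It does
not depend on $t$. The intervals
\[
I_k=\{r:\ \theta e^{10(N-k)}\leq\tau(r)\leq\theta e^{10(N-k+1)}\},
\qquad1\leq k\leq N,
\]
are consecutive, lie in $[t_0,t]$, and have logarithmic measure $10$. The last one
ends at $t$. Let $\psi_1$ be any real function of norm one in $L^2(I_1)$. Let
$\psi_k=\theta^{-1/2}$ for $1<k<N$, and let $\psi_N=\theta^{-1/2}\Psi(\tau/\theta)$.
Define
\[
Z_0=1,\qquad Z_k=Z_{k-1}\int_{I_k}\psi_k\,dw .
\]
The factors are independent, so $EZ_k=0$ and $EZ_k^2\leq C$ for $k\geq1$.

Suppose that $\xi$ solves \eqref{cell} with $\xi(t_0)=0$. Then $E\xi=0$. Since $Z_k$
is the It\^o integral of $Z_{k-1}\psi_k$ over $I_k$, the isometry gives
\begin{equation}
E[\xi(r)Z_k]=\tau(r)^\mu\int_{I_k}\tau^{-\mu}\psi_k\,E[\sigma Z_{k-1}],
\qquad r\geq\max I_k .\label{rec}
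\end{equation}
Here and below, an integral over $I_k$ without a differential is taken with respect
to time. Formula \eqref{rec} also applies to the state $a$ of a divider, with $\mu=0$
and $\sigma=\ell^\sharp$.

\emph{Step 2: the response of $y_j$ and $\tilde Y_j$.} Put
$\mathcal M_i(\sigma)=\int_{I_1}(\theta/\tau)^{\gamma_i}\psi_1\,E\sigma$ for
$1\leq i\leq\Lambda$. Induction with \eqref{rec} gives
\[
E[\xi_{i,k}(r)Z_k]=(10\,\theta^{-1/2})^{k-1}\mathcal M_i(q_i)
\big(\tau(r)/\theta\big)^{\gamma_i},\qquad r\geq\max I_k,\quad1\leq k\leq N-1 .
\]
In the last application of \eqref{rec}, to $y_{j(i)}(t)$, the $i$th chain acquires the
factor $\int_{I_N}(\tau/\theta)^{-i}\tau^{-1}\psi_N$. By \eqref{moment} this factor is
$\theta^{-1/2}$ for $i=l$ and zero otherwise. So $E[y_j(t)Z_N]=0$ for $j\neq j(l)$.
For $j=j(l)$ we obtain, using also Remark~\ref{remshift},
\begin{equation}
E\big[(\tilde Y_j(t)-f_jy_j(t))Z_N\big]
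=10^{N-2}\theta^{1/2-\beta}\,\mathcal M_l(\tau^{\ii\omega_j}p_l-f_jq_l).\label{resp}
\end{equation}

\emph{Step 3: the response of the other states.} We claim that every state $X$ other
than $y_0,\dots,y_\nu$ satisfies
\begin{equation}
|E[X(t)Z_N]|\leq C\theta^\beta .\label{small}
\end{equation}
The following four cases cover all such states.
\begin{itemize}
\item The state $v_0$ is deterministic and gives zero. For $z_j$ we have
$z_j(t)=-\int_t^1c_j\,dr$, so $E|z_j(t)|^2\leq\theta^{N+1}\|c_j\|_N^2$.
\item The cells $\xi_{i,1}$, $\eta_{i,k}$, $Y_j$ and the first cell of each gauge have
their noise input in $W_N$. Lemma~\ref{lemcell} gives $E|X(t)|^2\leq C\theta^N$.
\item Each remaining cell has the noise input $\zeta/\tau$, where $\zeta$ is a cell
with the same rate $\mu$. By \eqref{rec}, $E[\zeta Z_{N-1}]$ is a constant multiple of
$\tau^\mu$ on $I_N$. Hence $E[X(t)Z_N]$ is a multiple of $\int_{I_N}\tau^{-1}\psi_N$,
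which is zero by \eqref{moment}.
\item For the states of a divider it suffices to bound
$E[a(t)Z_N]=\int_{I_N}\psi_NE[\ell^\sharp Z_{N-1}]$, since $b=-\tau a$. If $\ell=v_0$,
this is zero. If $\ell$ is a cell of rate $\mu$, it is a multiple of
$\int_{I_N}\tau^{\mu-1}\psi_N=0$. If $\ell=z_j$, the Cauchy--Schwarz inequality bounds
it by $C\theta^\beta\|h_j\|_N$. Finally, let
$\ell^\sharp=\chi_{j,k}=\tau^{-k}(Y_j+\epsilon_j)$. On $I_N$ we have
$E[Y_jZ_{N-1}]=0$, because $N-1$ applications of \eqref{rec} reduce it to the means
$E\eta_{i,1}=0$. The other term $\tau^{-k}\epsilon_j$ lies in $W_N$ and is bounded in
the same way as $h_j$.
\end{itemize}

\emph{Step 4: the triples are nearly proportional.} Let $j=j(l)$. Insert
$u(t)=K(t)x(t)$ in \eqref{top}, multiply by $Z_N$ and take expectations. By
\eqref{good}, the term with $\epsilon_j$ is at most $C\theta^{\beta+1/2}$. By Step 2
and \eqref{small}, the states other than $y_j$ contribute at most
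$C\theta^{\beta-\kappa}$ through $K(t)x(t)$. So \eqref{resp} gives
\[
|\mathcal M_l(\tau^{\ii\omega_j}p_l-f_jq_l)|\leq C\theta^{2\beta-\kappa-1/2}.
\]
The function $\psi_1$ is arbitrary, and $1\leq\tau/\theta\leq e^{10N}$ on $I_1$. Hence
the same bound holds for the $L^2(I_1)$ norm of $E(\tau^{\ii\omega_j}p_l-f_jq_l)$.

We now pass to the variable $s$, in which $I_1$ becomes an interval $\mathcal I$ of
length $10$. For a signal $\sigma$, regard $\hat\sigma=\tau^{-\beta}E\sigma$ as a
function of $s$, and let $\|\cdot\|$ be the norm of $L^2(\mathcal I,ds)$. Since
$ds=dt/\tau$ and $\beta-\kappa-1=3$, we have shown that
\begin{equation}
\|\hat p_l-f_je^{\ii\omega_js}\hat q_l\|\leq C\theta^3,
\qquad j=j(l),\quad1\leq l\leq\Lambda.\label{prop}
\end{equation}
The number $f_j$ is the same for all $l$ with $j(l)=j$, because $t$ is fixed. We also
have $\hat v_0=1$ and
\begin{equation}
\|\hat\sigma\|\leq\theta^{-1/2}\|\sigma\|_N .\label{apriori}
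\end{equation}
Applying \eqref{prop} and \eqref{apriori} to \eqref{R1} gives
$\|\hat v_j-f_j\|\leq C\theta^3$ and $|f_j|\leq C\theta^{-1/2}$ for $j\geq1$. With
$f=(f_1,\dots,f_\nu)\in\RR^\nu$, the triples \eqref{R2} and \eqref{R3} then give
\begin{equation}
|\phi(f)-f_j\tilde\phi(f)|\leq C\theta^{5/2}\ \text{ for each equation \eqref{dio}},
\qquad|\rho-f_1|\leq C\theta^3 .\label{approx}
\end{equation}

\emph{Step 5: each $f_j$, $j\geq1$, is nearly an integer.} The function
$\hat h_j=\tau^{-\beta-1}Ez_j$ is absolutely continuous, with
$d\hat h_j/ds=\hat c_j+(\beta+1)\hat h_j$. By \eqref{prop} for \eqref{R4} and by
\eqref{apriori},
\begin{equation}
\Big\|\frac{d\hat h_j}{ds}-2\ii f_j\hat h_j\Big\|\leq C\theta^3,\qquad
\Big\|\frac{d\hat h_j}{ds}\Big\|\leq C\theta^{-1/2}.\label{osc}
\end{equation}
Write $f_0=|f_0|e^{-\ii s_0}$ and $\Xi=1-\re\hat h_j$. For the triple \eqref{R5},
estimates \eqref{prop} and \eqref{apriori} give
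\[
\|f_0\hat g_j\|\leq C\theta^{-1/2},\qquad
\big\|\Xi-|f_0|\sin(s-s_0)\,\hat g_j\big\|\leq C\theta^3 .
\]
Since $3\pi+\frac12<10$, the interval $\mathcal I$ contains three consecutive zeros
$s_1-\pi,s_1,s_1+\pi$ of $\sin(s-s_0)$, all at distance at least $\frac12$ from its
right endpoint. Let $s_*$ be one of them and let $\delta=\theta^{7/2}<\frac12$. On
$[s_*,s_*+\delta]$ we have $|\sin(s-s_0)|\leq\delta$. Therefore
\[
|\Xi(s_*)|\leq\delta^{-1/2}\|\Xi\|_{L^2(s_*,s_*+\delta)}
+\delta^{1/2}\Big\|\frac{d\Xi}{ds}\Big\|
\leq C\big(\delta^{-1/2}\theta^3+\delta^{1/2}\theta^{-1/2}\big)\leq C\theta^{5/4}.
\]
So $\re\hat h_j=1+O(\theta^{5/4})$ at all three zeros. As $f_j$ is real, variation of
constants in \eqref{osc} gives
\[
\hat h_j(s_1+\pi)+\hat h_j(s_1-\pi)=2\cos(2\pi f_j)\,\hat h_j(s_1)+O(\theta^3).
\]
Taking real parts yields $1-\cos(2\pi f_j)\leq C\theta^{5/4}$. Let $\alpha_j$ be an
integer nearest to $f_j$. Since $1-\cos(2\pi f_j)\geq8|f_j-\alpha_j|^2$, we obtain
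$|f_j-\alpha_j|\leq C\theta^{5/8}$.

\emph{Step 6: rounding.} The equations \eqref{dio} have degree at most two, and
$|f|\leq C\theta^{-1/2}$. So \eqref{approx} gives
\[
|\phi(\alpha)-\alpha_j\tilde\phi(\alpha)|\leq C\theta^{1/8},\qquad
|\rho-\alpha_1|\leq C\theta^{5/8}.
\]
The first left-hand side is an integer. The second is either zero or at least the
distance from $\rho$ to $\ZZ\setminus\{\rho\}$. Both therefore vanish when $\theta$ is
below some $\theta_0>0$ that does not depend on $t$. Let $\mathcal N$ consist of the
times that are not good and the times with $\tau\geq\theta_0$. Since $f_j=k_j(t)$ for
$j\geq1$, the theorem follows. \hfill$\blacksquare$

\emph{Proof of Theorem~\ref{thmain}, 3).} An optimal gain on $[t_0,1]$ is optimal at
$(t_0,x^*)$. If $\rho\notin S$, no $\alpha\in\mathcal Z$ has $\alpha_1=\rho$. By
Theorem~\ref{thrigid}, the set $\{t:|K(t)|\leq C_0\tau^{-\kappa}\}$ is contained in
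$\mathcal N$. \hfill$\blacksquare$

\begin{remark}
The lower bound uses one initial state and no regularity of $K$ beyond measurability.
It also holds for affine laws $u=K(t)x+\bar u(t)$ with any deterministic feedforward
term $\bar u$, because $EZ_N=0$.
\end{remark}

\subsection{Consequences for Solvability Tests}

\begin{theorem}\label{thundec}
Let $S$ be recursively enumerable with undecidable membership, and let $t_0=0$.
\begin{enumerate}
\item Fix $\kappa$ and the family of Theorem~\ref{thmain}, whose dimensions are then
fixed. Let $\mathcal K$ be any class of gains of order at most $\kappa$ that contains
the simple gains. No algorithm decides, given $\rho\in\ZZ$, whether $\mathcal K$
contains an optimal gain on $[0,1]$.
\item For the same family, there is no computable function $\Phi:\ZZ\to\mathbb N$ such
that every $\rho\in S$ admits a simple optimal gain on $[0,1]$ with
$\sup_t|K_0(t)|\leq\Phi(\rho)$.
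\item There is no constant $c\geq1$ for which an algorithm computes the least order
within a factor $c$ for all instances of Problem (LQ) with integer data and finite
least order.
\end{enumerate}
\end{theorem}
\emph{Proof.} 1) By Theorem~\ref{thmain}, such a gain exists if and only if
$\rho\in S$.

2) A simple optimal gain satisfies the hypothesis of Theorem~\ref{thrigid} along a
sequence $t\to1$. The bound $|k_j(t)|\leq C\tau^{-1/2}$ forces the corresponding
entries of $L$ to vanish, so $k_1,\dots,k_\nu$ are entries of $K_0$. Hence some
$\alpha\in\mathcal Z$ with $\alpha_1=\rho$ has $\max_j|\alpha_j|\leq\sup_t|K_0(t)|+1$.
If $\Phi$ existed, a finite search would decide membership in $S$.

3) We may assume that $c$ is an integer. Take $\kappa>c^2$. The least order is $1$ for
$\rho\in S$, and lies in $[\kappa,2\kappa+7]$ otherwise. The output of the algorithm
would be at most $c$ in the first case and at least $\kappa/c>c$ in the second. This
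would decide membership in $S$. \hfill$\blacksquare$

\section{Examples}

Example 1: Take $\nu=1$, no equations and $\kappa=1$, so that $N=10$, $\Lambda=5$ and
$\gamma=25$. The resulting problem is closed-loop solvable for every real $\rho$, and it
has a simple optimal gain exactly when $\rho$ is an integer. This example does not use
Lemma~\ref{lemdio}. The set $\ZZ$ is not semialgebraic. So, in these dimensions, the
existence of a simple optimal gain is not equivalent to any finite Boolean combination
of rank, range or definiteness conditions on matrices formed from the data by sums,
products, transposes and Moore--Penrose inverses. In particular, the test
\eqref{ranktest} has no extension of this kind to systems with noise.

Example 2: The primes are recursively enumerable. Hence there is a family of solvable
problems, differing in one entry $\rho$ of $\bar A$, in which a simple optimal gain
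exists exactly when $\rho$ is a prime number.

\section{Conclusions}

For Problem (LQ) without noise, an optimal gain with a simple pole exists exactly when
one rank equality holds. With a single Brownian motion, the same question is
undecidable in a fixed dimension, even among problems whose value function and one
optimal gain are known explicitly. The sufficient conditions of \cite{zx} therefore
cannot be improved to an effective necessary and sufficient test for a simple pole.

The negative results concern deterministic gains acting on the current state. The
systems constructed have many states, a singular terminal weight, and a matrix $\bar B$
that does not have full row rank. We make no claim about controllers with memory,
nonlinear feedback, small dimensions, or the subclasses in which $H>0$ or $\bar B$ has
full row rank.

\end{document}
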